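# Online Estimation Determines the Worst-Case Gap in Decision-Estimation Coefficient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Golowich and Han (2023) bound the complexity of interactive decision making from both sides by the constrained Decision-Estimation Coefficient (DEC). Their two bounds differ by the cost of estimating the model online, which is known to be necessary in some examples and wasteful in others. We show that for *every* finite class of environments with bounded information per observation, some reward function makes this cost necessary, up to polylogarithmic factors.

- The largest gap between the DEC and the true sample complexity, over all losses on a fixed class, equals the online estimation complexity of that class up to such factors.
- The hard problem can be given observed, deterministic rewards in $\{0,1\}$. It is hard for both PAC learning and regret minimization.
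- For a Boolean class of Littlestone dimension $L$, the largest gap lies between $\Omega(L/\log L)$ and $O(L)$.

The proof introduces an *adaptive packing number* and shows that its logarithm bounds online estimation error with leading constant arbitrarily close to one.

## 1 Introduction

A general theory of decision making should say how many rounds of interaction a problem requires. The Decision-Estimation Coefficient of Foster et al. (2021) comes close. In the sharpened form due to Foster, Golowich and Han (2023), henceforth FGH, it determines the sample complexity up to one factor: the cumulative error of an online estimator for the model. FGH identify the role of this factor as the main question that their work leaves open.

The factor depends only on the laws of the observations, and not on the learner's goal. This suggests a precise version of the question. *Fix the laws of the observations. What is the smallest factor that works for every goal?*

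One might hope for something much smaller than the online estimation error. An online estimator must cope with actions chosen by an adversary, whereas a decision maker chooses its own. Moreover, goals that require a great deal of information often have a large DEC, in which case there is no gap to explain. We show that, up to logarithmic factors, no class with bounded information per observation admits a smaller factor.

### 1.1 Interactive Decision Making

Let $\Pi$ be a finite set of actions and $\mathcal O$ a measurable space of observations. A *model* is a map $M:\Pi\to\Delta(\mathcal O)$, and $\mathcal M^+$ is the set of all models. The learner knows a finite class $\mathcal M\subseteq\mathcal M^+$ containing the true model $M^\star$. In round $t$ it selects $\pi^t$ and sees $o^t\sim M^\star(\pi^t)$. None of our bounds depends on $|\mathcal M|$ or $|\Pi|$.

A *task* consists of a finite answer set $\mathcal A$ and a loss $\ell:\mathcal M\times\mathcal A\to[0,1]$. After $n$ rounds the learner returns $\hat a\in\mathcal A$. The minimax risk is

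$$\mathsf{Risk}_n(\ell)=\inf_{\text{algorithms}}\ \max_{M\in\mathcal M}\ \mathbb E^M[\ell(M,\hat a)].$$

The PAC problem of FGH is the case in which each observation includes a reward, $\mathcal A=\Pi$, and $\ell(M,\pi)$ is the suboptimality of $\pi$ under $M$. *Regret* is the sum of the suboptimalities of the decisions played.

### 1.2 Background: The DEC and Online Estimation

Write $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$. For $\pi\in\Pi$ and $q\in\Delta(\Pi)$, let

$$d_\pi(M,M')=D_{\mathsf H}(M(\pi),M'(\pi)),\qquad d_q^2=\mathbb E_{\pi\sim q}[d_\pi^2],$$

and let $\mathcal H_{q,\varepsilon}(\bar M)=\{M\in\mathcal M:d_q(M,\bar M)\le\varepsilon\}$. The constrained PAC DEC of a task is

$$\mathsf{p\text{-}dec}_\varepsilon(\ell)=\sup_{\bar M\in\mathcal M^+}\ \inf_{p\in\Delta(\mathcal A),\,q\in\Delta(\Pi)}\ \max_{M\in\mathcal H_{q,\varepsilon}(\bar M)}\mathbb E_{a\sim p}[\ell(M,a)],$$

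where an empty maximum is zero. FGH restrict $\bar M$ to the convex hull $\mathrm{co}(\mathcal M)$. This can only lower the value, so our lower bounds also apply to their definition. Their regret version, $\mathsf{r\text{-}dec}_\varepsilon$, further requires $p=q$ and includes $\bar M$ in the inner maximum.

An *online estimation oracle* is a possibly randomized rule that outputs a model $\widehat M^t\in\mathcal M^+$ before each round $t$. Define

$$\mathsf{Est}(n)=\inf_{\text{oracles}}\ \sup\ \mathbb E\sum_{t=1}^n d_{\pi^t}^2(M^\star,\widehat M^t).$$

The supremum is over $M^\star\in\mathcal M$ and all randomized rules that choose $\pi^t$ knowing $M^\star$, the past, and $\widehat M^t$.

Let $R(n)$ be the same quantity with $D_{\mathsf{KL}}(M^\star(\pi^t)\,\|\,\widehat M^t(\pi^t))$ as the summand. Both quantities are nondecreasing in $n$, and $\mathsf{Est}(n)\le R(n)$.

Up to logarithmic factors and mild conditions, FGH bound the risk after $n$ rounds from below by the DEC at $n\varepsilon^2\approx1$, and from above by the DEC at $n\varepsilon^2\approx\mathsf{Est}(n)$.

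### 1.3 The Gap of a Model Class and Overview of Results

We measure how large $n\varepsilon^2$ must be before the DEC becomes a valid upper bound:

$$\mathsf{Gap}(T)=\sup\Big\{n\varepsilon^2\ :\ n\le T,\ \varepsilon>0,\ \ \mathsf{Risk}_n(\ell)\ge\mathsf{p\text{-}dec}_\varepsilon(\ell)+\tfrac12\ \text{ for some task }\ell\Big\},$$

with $\sup\varnothing=0$. Any replacement for the estimation term that does not depend on the loss must be at least $\mathsf{Gap}(T)$.

In the following statement, $\kappa$ bounds the information in a single observation (Assumption 1.2). It is constant for Gaussian noise and $O(\log(|\mathcal O|T))$ for finite observation spaces.

**Theorem (informal).** *For every finite class $\mathcal M$,*

$$\tfrac12\,\mathsf{Gap}(T)\ \le\ \mathsf{Est}(T)\ \le\ \kappa\cdot\mathrm{polylog}(\kappa T)\cdot\big(1+\mathsf{Gap}(T)\big).$$

The first inequality is the known upper bound. The second is our contribution. Both the factor $\kappa$ and some power of $\log T$ are necessary (Section 6).

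The hard task is to identify the true model within a subclass of the following kind.

**Definition 1.1 (Adaptive packing).** A set $\mathcal G\subseteq\mathcal M$ is an *adaptive $\varepsilon$-packing* if for every $\bar M\in\mathcal M^+$ there is $q\in\Delta(\Pi)$ such that

$$|\mathcal G\cap\mathcal H_{q,\varepsilon}(\bar M)|\le1.$$

Let $\mathsf N(\varepsilon)$ be the largest size of such a set.

With a single action, this is the ordinary Hellinger packing number, up to a factor of two in the radius. With many actions, the design $q$ may depend on the reference model. Our main technical result, Theorem 3.2, says that

$$R(n)\le(1+\delta)\log\mathsf N(\varepsilon)+\widetilde O(\kappa\delta^{-3})\cdot n\varepsilon^2+O(1).$$

### 1.4 Preliminaries

Fix a horizon $T\ge2$. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

**Assumption 1.2 (Bounded information).** There is $\kappa\ge1$ such that each $M'\in\mathcal M$ has a smoothed version $\widetilde M'\in\mathcal M^+$ satisfying

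$$D_{\mathsf{KL}}\big(M(\pi)\,\|\,\widetilde M'(\pi)\big)\le\kappa\, d_\pi^2(M,M')+1/T\qquad\text{for all }M\in\mathcal M,\ \pi\in\Pi.$$

We write $\Lambda=\log(e\kappa T)$. An oracle that always outputs the same $\widetilde M'$ shows that

$$R(n)\le3\kappa n.\tag{1}$$

Recall that $D_{\mathsf{KL}}(P\|Q)\le(2+\log V)D^2_{\mathsf H}(P,Q)$ whenever $dP/dQ\le V$ (Birgé and Massart, 1998). The assumption holds in the following cases.

- *Unit-variance Gaussian observations with means in $[0,1]$.* Take $\widetilde M'=M'$ and $\kappa=3$.
- *Likelihood ratios bounded by $V$.* Take $\widetilde M'=M'$ and $\kappa=2+\log V$.
- *At most $V$ possible observations.* Mix $M'$ with the uniform distribution, using weight $1/(16VT^2)$, and take $\kappa=2\log(4eVT)$. This covers noiseless problems. It also covers trajectories of length $H$ in any class of MDPs with $S$ states and $A$ actions, with $\kappa=O(H\log(SA)+\log T)$.

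We use Fano's inequality in the following form.

**Lemma 1.3.** *Let $\mathcal G\subseteq\mathcal M$ and $m\le|\mathcal G|$. Suppose an $n$-round algorithm outputs a list of at most $m$ models which, under each $M\in\mathcal G$, contains $M$ with probability at least $\beta$. Then*

$$\beta\log(|\mathcal G|/m)\le R(n)+\log2.$$

**Proof.** Run an oracle alongside the algorithm. Let $\mathbb P^M$ be the law of the whole run under $M$, including the oracle's coins. Let $\mathbb Q$ be its law when each $o^t$ is drawn from $\widehat M^t(\pi^t)$. By the chain rule, $D_{\mathsf{KL}}(\mathbb P^M\|\mathbb Q)$ is the oracle's expected KL error.

Draw $M$ uniformly from $\mathcal G$. The list contains $M$ with probability at least $\beta$ if the run has law $\mathbb P^M$, and with probability at most $m/|\mathcal G|$ if it has law $\mathbb Q$. Apply data processing to this event, and take the infimum over oracles. ∎

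### 1.5 Organization

Section 2 derives the lower bounds from Theorem 3.2. Section 3 presents that theorem and the other upper bounds, and Section 4 develops the tools behind it. Section 5 compares with earlier work, and Section 6 gives examples. The remaining proofs are in the appendix.

## 2 Lower Bounds

### 2.1 Main Results

For $\mathcal G\subseteq\mathcal M$, the *identification task* has answer set $\mathcal G$ and loss

$$\ell_{\mathcal G}(M,a)=\mathbb I\{M\in\mathcal G,\ a\ne M\}.$$

If $\mathcal G$ is an adaptive $\varepsilon$-packing, then $\mathsf{p\text{-}dec}_\varepsilon(\ell_{\mathcal G})=0$: use the design from Definition 1.1, and answer with the member of $\mathcal G$ in the ball if there is one.

**Theorem 2.1 (Main Lower Bound: PAC).** *Suppose Assumption 1.2 holds and $R(T)\ge C\kappa\Lambda^2$. Then there are $n\in\{1,\dots,T\}$, $\varepsilon\in(0,1]$ and an adaptive $\varepsilon$-packing $\mathcal G$ with*

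$$n\varepsilon^2\ \ge\ c\cdot\frac{R(T)}{\kappa\Lambda^{10}}\ \ge\ c\cdot\frac{\mathsf{Est}(T)}{\kappa\Lambda^{10}}$$

*and the following property. For every $n$-round algorithm that outputs at most $n+1$ models, there is $M\in\mathcal G$ under which the output omits $M$ with probability at least $1/2$.*

*In particular, $\mathsf{p\text{-}dec}_\varepsilon(\ell_{\mathcal G})=0$ while $\mathsf{Risk}_n(\ell_{\mathcal G})\ge1/2$.*

It follows that $\mathsf{Est}(T)\le R(T)\le C\kappa\Lambda^{10}(1+\mathsf{Gap}(T))$, whether or not the condition on $R(T)$ holds.

The lower bound survives when the learner observes its rewards, as it does in FGH. Let $\mathcal M[\mathcal G]$ be the following decision making problem. A decision is a pair $(\pi,a)\in\Pi\times\mathcal G$. Under $M\in\mathcal M$, it returns the observation $o\sim M(\pi)$ and the reward $r=\mathbb I\{a=M\}$.

**Theorem 2.2 (Main Lower Bound: Observed Rewards and Regret).** *Let $n,\varepsilon,\mathcal G$ be as in Theorem 2.1. With the definitions of FGH, the problem $\mathcal M[\mathcal G]$ has the following properties.*

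1. *Its online estimation complexity at horizon $T$ is at most $\mathsf{Est}(T)+2$.*
2. *It has $\mathsf{p\text{-}dec}_\varepsilon=0$, and $\mathsf{r\text{-}dec}_{\varepsilon'}\le(\varepsilon'/\varepsilon)^2$ for all $\varepsilon'>0$.*
3. *Every $n$-round algorithm has worst-case expected risk at least $1/2$ and worst-case expected regret at least $n/2$.*

**Understanding the lower bounds.** Suppose that a quantity $F$, depending only on $\mathcal M$ and $T$, could replace the estimation term in either upper bound of FGH.

- Their PAC bound (Theorem 3.1) would give risk close to zero on $\mathcal M[\mathcal G]$ unless $F=\widetilde\Omega(n\varepsilon^2)$.
- The function $(\varepsilon'/\varepsilon)^2$ meets their regularity condition. Their regret bound (Theorem 3.2 and Remark 3.1) would therefore give regret $\widetilde O(F/\varepsilon^2+\sqrt{nF})$. Since the regret is at least $n/2$, again $F=\widetilde\Omega(n\varepsilon^2)$.

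Thus $F=\widetilde\Omega(\mathsf{Est}(T)/\kappa)$, class by class. Any substantial improvement must use the structure of the rewards.

**Remark 2.3.** The theorems concern the worst reward function for a class. They do not determine the complexity of a given reward function. The hard horizon $n$ may also be smaller than $T$, which is unavoidable because the model may be identifiable early. If $R(T)-R(\lfloor T/2\rfloor)\ge R(T)/\log_2T$, the proof gives $n=\Omega(T/\log\log T)$.

**Proof techniques.** There are two obstacles.

The first is to make the DEC small. Hardness of online estimation produces a tree of models, but its leaves need not form a good packing (Example 6.2). A model's behavior away from its own branch is uncontrolled, so a reference model can resemble many leaves at once. We prune the tree at random so that every surviving model disagrees, at a steady rate, with every reachable branch that leaves its own. This is the distance property of a tree code (Schulman, 1996), obtained here without any freedom to choose the labels.

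The second is to keep the task hard. A packing of size $e^h$ need not take $h/\varepsilon^2$ rounds to learn, because other actions may reveal its members quickly. We therefore choose a time $t$ at which $R$ is still growing, and build a packing with $h>R(t/2)$. No choice of actions can then learn it reliably in $t/2$ rounds. Since $R(t)$ may exceed $R(t/2)$ by only a factor of $1+1/\log T$, the construction cannot afford to lose even a constant factor of entropy. This is why Theorem 3.2 needs leading constant $1+\delta$.

### 2.2 Proof of PAC Lower Bound (Theorem 2.1)

Let $I=\lfloor\log_2T\rfloor+1$, $\Delta=R(T)/I$ and $k=\lceil\log_2(8I)\rceil$. Let $C_0\ge1$ be the constant in Theorem 3.2. For $C$ large enough, the hypothesis gives

$$\Delta\ge\max\{8C_0,\ 4\log(2T),\ 12\kappa k\}.\tag{2}$$

**Choosing a time.** The sequence $\lfloor T/2^i\rfloor$ reaches zero after $I$ steps, and $R(0)=0$. Hence there is $t\le T$ such that $s=\lfloor t/2\rfloor$ satisfies

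$$R(t)-R(s)\ge\Delta.$$

By (1) and (2), $t\ge\Delta/(3\kappa)\ge4k$.

**Choosing a packing.** Put

$$\delta=\frac1{8I},\qquad K=C_0\kappa\delta^{-3}\log^5(e\kappa T/\delta)=O(\kappa\Lambda^8),\qquad\varepsilon^2=\frac{\Delta}{8Kt}\le1.$$

Let $\mathcal G$ be a largest adaptive $\varepsilon$-packing and $h=\log|\mathcal G|$. Theorem 3.2 and (2) give

$$(1+\delta)h\ge R(t)-\Delta/8-C_0\ge R(t)-\Delta/4.$$

Since $\delta R(t)\le\Delta/8$, we obtain

$$h\ge R(t)-\Delta/2\ge R(s)+\Delta/2.\tag{3}$$

**Applying Fano's inequality.** Consider an $s$-round algorithm that outputs at most $T$ models and succeeds with probability at least $\beta$ under each $M\in\mathcal G$. Let $x=R(s)+\log2$. By (2) and (3), $h-\log T\ge x+\Delta/4$. Also $x+\Delta/4\le R(s)+\Delta\le R(T)$. Lemma 1.3 yields

$$\beta\le\frac{x}{x+\Delta/4}\le1-\frac{\Delta}{4R(T)}=1-\frac1{4I}.\tag{4}$$

**Amplifying the failure probability.** Set $n=\lfloor s/k\rfloor\ge t/(4k)\ge1$. Suppose that some $n$-round algorithm with list size $n+1$ succeeds with probability greater than $1/2$ under every $M\in\mathcal G$.

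Run it $k$ times independently and merge the lists. This uses at most $s$ rounds, outputs at most $k(n+1)\le2s\le T$ models, and succeeds with probability at least $1-1/(8I)$. This contradicts (4).

Finally,

$$n\varepsilon^2\ge\frac{\Delta}{32kK}=\frac{R(T)}{32IkK}\ge c\cdot\frac{R(T)}{\kappa\Lambda^{10}}.\qquad∎$$

### 2.3 Proof of Lower Bound with Observed Rewards (Theorem 2.2)

**Estimation.** Use an oracle for $\mathcal M$, and predict reward zero until a reward of one appears. That round costs at most $2$, and afterwards the model is known.

**The DEC.** Let the reference model be the mixture with weights $\nu\in\Delta(\mathcal M)$. Apply Definition 1.1 to its observation marginal to obtain $q$. Let $a_0$ be the member of $\mathcal G$ in the resulting ball, or any member if there is none. Play $(\pi,a_0)$ with $\pi\sim q$.

Including the rewards can only increase Hellinger distances. So every model within distance $\varepsilon$ either equals $a_0$ or lies outside $\mathcal G$, and in both cases its suboptimality is zero. This proves $\mathsf{p\text{-}dec}_\varepsilon=0$.

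For regret, the claim is trivial when $\varepsilon'>\varepsilon$. Let $\varepsilon'\le\varepsilon$, and let $a_1$ maximize $\nu(a)$ over $\mathcal G$.

- If $\nu(a_1)\le\varepsilon'^2$, use the same distribution. The reference model has suboptimality at most $\varepsilon'^2\le(\varepsilon'/\varepsilon)^2$.
- Otherwise play $(\pi,a_1)$ for any $\pi$. This is optimal for both $a_1$ and the reference model. Every other model is excluded, because $D^2_{\mathsf H}(\mathrm{Ber}(0),\mathrm{Ber}(\nu(a_1)))\ge\nu(a_1)>\varepsilon'^2$.

**Risk and regret.** Given an algorithm for $\mathcal M[\mathcal G]$, run it on $\mathcal M$ and report reward zero in every round. Output its $n$ guesses together with its final guess. The simulated and real runs agree until the first correct guess. By Theorem 2.1, under some $M\in\mathcal G$ all guesses are wrong with probability at least $1/2$. Each wrong guess has suboptimality one. ∎

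## 3 Upper Bounds

### 3.1 Upper Bound for PAC

The following is the constant-confidence form of the upper bound of FGH. It implies $\mathsf{Gap}(T)\le2\,\mathsf{Est}(T)$.

**Proposition 3.1.** *For every task, $\mathsf{Risk}_n(\ell)\le\mathsf{p\text{-}dec}_\varepsilon(\ell)+\mathsf{Est}(n)/(n\varepsilon^2)$.*

**Proof.** In round $t$, choose $(p^t,q^t)$ within $\xi>0$ of the infimum in the DEC at reference $\widehat M^t$, and play $\pi^t\sim q^t$. Whether or not $M^\star$ lies in the ball,

$$\mathbb E_{a\sim p^t}[\ell(M^\star,a)]\le\mathsf{p\text{-}dec}_\varepsilon(\ell)+\xi+d^2_{q^t}(M^\star,\widehat M^t)/\varepsilon^2.$$

Answer according to $p^t$ for a uniformly random $t$. Take expectations, optimize the oracle, and let $\xi\to0$. ∎

### 3.2 Upper Bound for Online Estimation

**Theorem 3.2 (Main Upper Bound: Estimation).** *There is a universal constant $C_0$ such that, under Assumption 1.2, for all $n\le T$, $\varepsilon>0$ and $\delta\in(0,1]$,*

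$$R(n)\le(1+\delta)\log\mathsf N(\varepsilon)+C_0\,\kappa\,\delta^{-3}\log^5(e\kappa T/\delta)\cdot n\varepsilon^2+C_0.$$

The proof, in Appendix A, combines Lemmas 4.2 and 4.4. The next proposition is a converse. Together, they show that the equation $\log\mathsf N(\varepsilon)=n\varepsilon^2$ determines the online estimation rate up to a factor $\widetilde O(\kappa)$.

**Proposition 3.3.** *For all $n$ and $\varepsilon$,*

$$R(n)\ge\min\big\{\tfrac12n\varepsilon^2,\ \tfrac12\log\mathsf N(\varepsilon)-\log2\big\}.$$

**Proof.** If $R(n)<n\varepsilon^2/2$, Proposition 3.1 identifies the members of a largest packing with success probability at least $1/2$. Apply Lemma 1.3 with $m=1$. ∎

FGH require estimates to lie in $\mathrm{co}(\mathcal M)$. The next proposition shows that our conclusions also hold for the best oracle of that kind, with larger powers of $\kappa$ and $\Lambda$.

**Proposition 3.4.** *Under Assumption 1.2, some oracle with outputs in $\mathrm{co}(\mathcal M)$ has expected cumulative squared Hellinger error at most $C\kappa^2\Lambda^5(1+R(T))$ over $T$ rounds.*

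## 4 Adaptive Packings: Structural Properties

We connect packings to estimation through weighted trees. A heavy tree yields a large packing (Section 4.2). If there is no heavy tree, there is a good estimator (Section 4.3).

### 4.1 Weighted Trees

Fix $\lambda\in(0,1]$. Call two sets of models *$(\pi,\tau)$-separated* if $d_\pi^2(M,M')\ge1/\tau$ for every $M$ in the first and every $M'$ in the second.

A *tree in $\mathcal U\subseteq\mathcal M$* is a finite rooted tree with the following structure.

- Each leaf is labeled by, and identified with, a model in $\mathcal U$.
- Each internal node $v$ has two children, an action $\pi_v$ and an integer *duration* $\tau_v\in[1,1/\lambda]$.
- The leaf sets of the two children of $v$ are $(\pi_v,\tau_v)$-separated.

Let $\mathrm{time}(u)$ be the sum of the durations of the strict ancestors of $u$. The *weight* of the tree is

$$\sum_{\text{leaves }M}e^{-\lambda\,\mathrm{time}(M)}.$$

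For nonempty $\mathcal U$, let $W(\mathcal U)$ be the largest weight of a tree in $\mathcal U$. Leaves have distinct labels, so there are finitely many trees. The function $W$ is monotone, and a one-leaf tree shows that $W\ge1$.

**Lemma 4.1.** *Let $\mathcal U\subseteq\mathcal M$ be nonempty, and let $\tau\in[1,1/\lambda]$ be an integer. All sets below are nonempty subsets of $\mathcal U$.*

*(a) There is $\nu_{\mathcal U}\in\Delta(\mathcal U)$ such that $W(\mathcal V)\ge\nu_{\mathcal U}(\mathcal V)\,W(\mathcal U)$ for all $\mathcal V$.*

*(b) If $\mathcal V_1,\mathcal V_2$ are $(\pi,\tau)$-separated, then $W(\mathcal V_1)+W(\mathcal V_2)\le e^{\lambda\tau}W(\mathcal U)$.*

*(c) If $\mathcal V_1,\dots,\mathcal V_k$ are pairwise $(\pi,\tau)$-separated and $2\lambda\tau\le\gamma\le1/4$, then*

$$\sum_iW(\mathcal V_i)^{1+\gamma}\le\big(e^{\lambda\tau}W(\mathcal U)\big)^{1+\gamma}.$$

**Proof.** (a) Take $\nu_{\mathcal U}(M)\propto e^{-\lambda\,\mathrm{time}(M)}$ on the leaves of an optimal tree. Restrict the tree to the leaves in $\mathcal V$ and contract nodes with one child. No leaf's time increases.

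(b) Join optimal trees for the two sets under a root labeled $(\pi,\tau)$.

(c) Let $x_i=W(\mathcal V_i)$, $Z=\sum_ix_i^{1+\gamma}$ and $p_i=x_i^{1+\gamma}/Z$. By Kraft's inequality, there is a binary tree whose $i$th leaf has depth at most $1+\log_2(1/p_i)$. Label its internal nodes $(\pi,\tau)$, and attach an optimal tree for $\mathcal V_i$ at its $i$th leaf. Since $\lambda\tau/\log2\le\gamma/(1+\gamma)$,

$$e^{\lambda\tau}W(\mathcal U)\ge\sum_ix_i\,p_i^{\lambda\tau/\log2}\ge\sum_ix_i\,p_i^{\gamma/(1+\gamma)}=Z^{1/(1+\gamma)}.\qquad∎$$

### 4.2 From Trees to Packings

**Lemma 4.2 (Pruning).** *If $1\le N\le W(\mathcal M)$, then $\mathsf N(\varepsilon)\ge N$ for*

$$\varepsilon^2=\frac{\lambda}{512\,Z\log(16/\lambda)},\qquad\text{where}\quad Z=2+\log\frac{1+2\log N}{\lambda}.$$

**Proof.** We may assume $N>1$. Put

$$\rho=\frac\lambda4,\qquad\eta=\frac{\rho}{2\log(16/\rho^2)}.$$

Then $\eta\le\lambda$ and $\varepsilon^2=\eta/(32Z)$.

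**Step 1: Truncating the tree.** Take a tree of weight at least $N$, and let $\mathrm{wt}(u)$ be the weight of the subtree rooted at $u$. By passing to a subtree, we may assume that $\mathrm{wt}(u)<N$ for every $u$ other than the root.

On each branch, stop at the first node $u$ that is a leaf or has $\mathrm{time}(u)\ge(2\log N)/\lambda$. In both cases $\mathrm{wt}(u)\le e^{\lambda\,\mathrm{time}(u)/2}$. Summing over the stopping nodes,

$$N\le\sum_ue^{-\lambda\,\mathrm{time}(u)}\,\mathrm{wt}(u)\le\sum_ue^{-2\rho\,\mathrm{time}(u)}.$$

Replace the subtree at each stopping node by one of its leaves. The resulting tree satisfies

$$\sum_{\text{leaves }M}e^{-2\rho\,\mathrm{time}(M)}\ge N,\qquad\max_M\mathrm{time}(M)\le\frac{1+2\log N}{\lambda}.\tag{5}$$

**Step 2: Confusing nodes.** Let $M$ be a leaf and $v$ any internal node. Say that $M$ *prefers* the child of $v$ whose leaf set is closer to $M$ under $d_{\pi_v}$, with ties broken by a fixed rule. By the triangle inequality, the other child's leaf set is at distance at least $\frac12\tau_v^{-1/2}$ from $M$. If $M$ lies below $v$, it prefers the child leading to it.

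Let $u$ be a node off the branch of $M$. Let $v_1,\dots,v_k$ be the nodes from the last common ancestor of $M$ and $u$ down to the parent of $u$. Define

- $S=\sum_i\tau_{v_i}$, and
- $m$, the number of indices $i$ at which the path to $u$ takes the child that $M$ does not prefer.

The index $i=1$ always counts toward $m$. Call $u$ *confusing for $M$* if $m<\eta S$.

**Step 3: Random pruning.** *Cut* each internal node $v$ independently with probability $1-e^{-\rho\tau_v}$. A node is *reachable* if none of its strict ancestors is cut. Let $\mathcal G$ consist of the reachable leaves for which no confusing node is reachable.

Fix a leaf $M$. It is reachable with probability $e^{-\rho\,\mathrm{time}(M)}$, and we condition on this event. For each strict ancestor $v$ of $M$, let $E_v$ be the event that some confusing node with $v_1=v$ is reachable. These events depend on cuts in disjoint subtrees, so they are independent.

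A confusing node has $S\ge k$ and $S>m/\eta$. Also $\rho\tau_v\le1/4$. The node is therefore reachable with conditional probability

$$e^{-\rho(S-\tau_v)}\le e^{1/4}\,e^{-\rho k/2}\,e^{-\rho m/(2\eta)}=e^{1/4}\,e^{-\rho k/2}\,(\rho^2/16)^m.$$

Given $v$, $k$ and $m$, there are at most $\binom{k-1}{m-1}$ such nodes, because the path is determined by where it departs from the preferences of $M$. Moreover,

$$\sum_{k\ge m}\binom{k-1}{m-1}e^{-\rho k/2}=(e^{\rho/2}-1)^{-m}\le(2/\rho)^m.$$

A union bound gives

$$\mathbb P(E_v\mid M\text{ reachable})\le e^{1/4}\sum_{m\ge1}(\rho/8)^m\le\rho/2\le1-e^{-\rho}.$$

The leaf $M$ has at most $\mathrm{time}(M)$ strict ancestors, so $\mathbb P(M\in\mathcal G)\ge e^{-2\rho\,\mathrm{time}(M)}$. By (5), we can fix an outcome with $|\mathcal G|\ge N$.

**Step 4: A design for each reference model.** Let $\bar M\in\mathcal M^+$, and walk down from the root as follows. At an uncut internal node $v$, move to a child whose leaf set is within $d_{\pi_v}$-distance $\frac14\tau_v^{-1/2}$ of $\bar M$. Stop if there is no such child, or on reaching a cut node or a leaf. The final node $u$ is reachable.

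Let $y_1,\dots,y_h$ be the strict ancestors of $u$, starting from the root, and put $S_i=\sum_{j\ge i}\tau_{y_j}$. For $j<h$ we have $\tau_{y_j}/S_j\le\log(S_j/S_{j+1})$. Thus (5) gives $\sum_j\tau_{y_j}/S_j\le Z-1$.

Define $q$ by assigning

- mass $\tau_{y_j}/(ZS_j)$ to $\pi_{y_j}$ for each $j$, and
- mass $1/Z$ to $\pi_u$, if $u$ is internal.

Masses add when actions repeat, and any remaining mass is placed arbitrarily. Let $M\in\mathcal G$ with $M\ne u$.

*Case 1: $M$ lies below $u$.* Then $u$ is internal and uncut, so the walk stopped because neither child was close. Hence

$$d_q^2(M,\bar M)\ge\frac1Z\cdot\frac1{16\tau_u}\ge\frac{\lambda}{16Z}>\varepsilon^2.$$

*Case 2: $M$ does not lie below $u$.* Let $y_i$ be their last common ancestor. Since $u$ is reachable, it is not confusing for $M$. So at least $\eta S_i$ indices $j\ge i$ are such that the walk took the child that $M$ does not prefer. At each of them, the triangle inequality gives $d_{\pi_{y_j}}(M,\bar M)\ge\frac14\tau_{y_j}^{-1/2}$. Each therefore contributes at least $1/(16ZS_j)\ge1/(16ZS_i)$ to $d_q^2$. Hence

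$$d_q^2(M,\bar M)\ge\frac{\eta}{16Z}>\varepsilon^2.$$

The only member of $\mathcal G$ that can lie in $\mathcal H_{q,\varepsilon}(\bar M)$ is $u$ itself. ∎

### 4.3 From Trees to Estimators

Fix $\gamma\in(0,1/4]$, assume $\lambda\le\gamma/2$, and put

$$w=\log W(\mathcal M),\qquad D=3+\frac4\gamma\log\Big(1+\frac w\lambda\Big).$$

The next lemma splits a set of models into cells of small diameter. The cost of naming a cell is almost exactly the resulting drop in $\log W$. The proof adapts the region-growing argument of Seymour (1995).

**Lemma 4.3 (Partition).** *Let $\mathcal U\subseteq\mathcal M$ be nonempty, let $\pi\in\Pi$, and let $\tau$ be an integer in $[1,\gamma/(2\lambda)]$. For nonempty $\mathcal V\subseteq\mathcal U$, define*

$$\psi(\mathcal V)=\lambda\tau+\log\frac{W(\mathcal U)}{W(\mathcal V)}.$$

*There is a partition of $\mathcal U$ into cells $\mathcal C$ such that:*

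1. *Each cell has $d_\pi$-diameter at most $(D-1)/\sqrt\tau$.*
2. *$\sum_{\mathcal C}\exp\big(-(1+\gamma)^2\psi(\mathcal C)\big)\le1$.*
3. *For every $M\in\mathcal C$, we have $\nu_{\mathcal U}\{M':d_\pi^2(M,M')\ge D^2/\tau\}\le2\psi(\mathcal C)$.*

**Proof.** Pick a model not yet assigned to a cell. Let $\mathcal B_i$ be the set of unassigned models within distance $i/\sqrt\tau$ of it. Take the smallest $i\ge0$ such that

$$\psi(\mathcal B_i)\le(1+\gamma)\,\psi(\mathcal B_{i+1}).$$

Make $\mathcal B_{i+1}$ a cell, call $\mathcal B_i$ its *core*, and repeat.

The function $\psi$ takes values in $[\lambda\tau,\lambda\tau+w]$. So such an $i$ exists and satisfies $(1+\gamma)^i\le1+w/\lambda$. This gives $2(i+1)\le D-1$, proving part 1.

The cores are pairwise $(\pi,\tau)$-separated, because later cores lie outside $\mathcal B_{i+1}$. Lemma 4.1(c) gives $\sum_{\text{cores }\mathcal B}e^{-(1+\gamma)\psi(\mathcal B)}\le1$. Part 2 now follows from the choice of $i$.

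Let $\mathcal V$ be the set in part 3, and suppose it is nonempty. By part 1, it is $(\pi,\tau)$-separated from $\mathcal C$. Lemma 4.1(a,b) gives

$$W(\mathcal C)+\nu_{\mathcal U}(\mathcal V)\,W(\mathcal U)\le e^{\lambda\tau}W(\mathcal U).$$

Hence $\nu_{\mathcal U}(\mathcal V)\le e^{\lambda\tau}(1-e^{-\psi(\mathcal C)})\le2\psi(\mathcal C)$. ∎

Part 3 says that whenever $\nu_{\mathcal U}$ predicts badly, the cost $\psi$ is large. These costs telescope, apart from the term $\lambda\tau$. We control that term by using each duration $\tau$ with probability proportional to $1/\tau$. A Bayesian mixture over sequences of cells then gives the following bound, proved in Appendix B.

**Lemma 4.4 (Estimation).** *Under Assumption 1.2, for all $n\le T$,*

$$R(n)\le(1+4\gamma)\,w+C\kappa\gamma^{-1}D^2\log(e/\lambda)\cdot\lambda n+1.$$

## 5 Improvement over Prior Work

**Bounds from prior work.** That the estimation term can be necessary was known from particular classes. Linear bandits are the standard example (Foster et al., 2021; Chen et al., 2024). For offline bandits with $K$ actions, Di et al. (2026) show that the constrained DEC is accurate to a factor $O(\log K)$ on convex classes, and construct a class attaining this factor. Foster, Foster, Golowich and Rakhlin (2023) exhibit a different gap, caused by hiding the rewards.

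The closest general result is due to Chen et al. (2024). They complement the DEC with a lower bound based on a fractional covering number. This determines the sample complexity of convex classes up to a polynomial, with the lower bound given by the maximum of two terms and the upper bound by their product. The extension of Chen and Rakhlin (2025) to changing environments also has an estimation term in its upper bound only.

**Our improvement.** Theorem 2.1 applies to every finite class satisfying Assumption 1.2, with no convexity or growth condition. It also has the product form $n=\widetilde\Omega(\varepsilon^{-2}\cdot\mathsf{Est}(T)/\kappa)$. On the task $\ell_{\mathcal G}$, the fractional covering bound gives only order $\log|\mathcal G|$ rounds when the class has constant KL diameter, without the factor $\varepsilon^{-2}$. Nor does that bound say which classes contain a task with both a small DEC and a large covering number. Theorem 3.2 constructs such a task from the hardness of online estimation alone.

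### 5.1 Additional Related Work

For a single action, Theorem 3.2 and Proposition 3.3 reduce, up to logarithmic factors, to the entropy bounds of Haussler and Opper (1997) and Yang and Barron (1999). Bounds for adversarial designs are usually stated through sequential covers (Bilodeau et al., 2020; Jia et al., 2025). These do not supply a subclass with small DEC.

For noiseless Boolean classes, Definition 1.1 is a fractional form of small extended teaching dimension (Hegedüs, 1995), and is related to the splitting index (Dasgupta, 2005). On the full cube, search problems with short certificates and large query complexity go back at least to Lovász et al. (1995).

Several ingredients of the proofs have earlier sources. Using the largest tree as a potential is due to Littlestone (1988), and mixing over the resulting predictors follows Ben-David et al. (2009). Trees with a separate scale at each node appear in Attias et al. (2023). Trading a $1/\gamma$ factor in distance for a $1+\gamma$ factor in entropy is the principle behind the Ramsey partitions of Mendel and Naor (2007).

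## 6 Additional Examples

**Example 6.1 (Boolean classes).** Let $\mathcal F\subseteq\{0,1\}^\Pi$ have Littlestone dimension $L\ge4$, with noiseless observations $o=f(\pi)$. Then for $T\ge L$,

$$c\,\frac{L}{\log L}\le\mathsf{Gap}(T)\le4L.$$

For the upper bound, Littlestone's algorithm makes at most $L$ mistakes, so $\mathsf{Est}(T)\le2L$.

For the lower bound, take a shattered tree of depth $L$ with all durations equal to one. At $\lambda=1/4$ its weight is $2^Le^{-L/4}\ge2^{L/2}$. Lemma 4.2 gives a packing $\mathcal G$ of size at least $2^{L/2}$ with $\varepsilon^2=\Omega(1/\log L)$. With $\lfloor L/2\rfloor-1$ binary observations, a uniformly random member of $\mathcal G$ can be identified with probability at most $1/2$.

The subclass $\mathcal G$ is also of combinatorial interest. Given a subset of $\mathcal G$ with at least two members, use its majority vote as the reference model. This shows that some point splits the subset with at least an $\Omega(1/\log L)$ fraction on each side. Small Littlestone dimension is known to force large subsets that no point splits (Malliaris and Shelah, 2014; see also Malliaris and Moran, 2022). The subclass $\mathcal G$ is an exponentially large witness for the converse. We do not know whether the factor $\log L$ can be removed.

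**Example 6.2 (Pruning is necessary).** Let the actions be the internal nodes of a complete binary tree of depth $L$. For each leaf, include the function that equals one exactly where its branch turns right. This class has VC dimension one and Littlestone dimension $L$.

The class contains the zero function and $L$ functions supported on distinct single points. Under any design, one of the latter is within squared distance $2/L$ of zero. So the full class is a packing only for $\varepsilon^2<2/L$. Since $L$ rounds identify the model, the full class does not have the property required in Theorem 2.1. By Example 6.1, a pruned subclass exhibits a gap of $\Omega(L/\log L)$.

**Example 6.3 (The factor $\kappa$ is necessary).** Let the models be the strings in $\{0,1\}^L$, and let $T=L$. An action reveals either one coordinate or one of $L/k$ disjoint blocks of $k$ coordinates, where $k\ge\log L$ divides $L$. Then $\kappa=O(k)$.

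Querying the coordinates of a uniformly random string in order shows that $\mathsf{Est}(T)\ge(2-\sqrt2)L$. On the other hand, $\mathsf{Risk}_n(\ell)\le\mathsf{p\text{-}dec}_\varepsilon(\ell)$ if $n\ge L/k$, since the model can then be identified. The same holds if $\varepsilon^2\ge2$, since the ball is then the whole class. Thus $\mathsf{Gap}(T)\le2L/k$, and $\mathsf{Est}(T)/(1+\mathsf{Gap}(T))=\Omega(\kappa)$.

**Example 6.4 (A logarithm is necessary).** Take one action with observation $\mathcal N(\theta,1)$, where $\theta$ ranges over a sufficiently fine grid in $[0,1]$. The Bayes risk after $t$ samples is of order $1/t$, so $\mathsf{Est}(T)=\Omega(\log T)$. The sample mean has expected squared Hellinger error at most $1/(4n)$. Using it as the reference model in the argument of Proposition 3.1 gives $\mathsf{Gap}(T)\le1/2$.

## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 3.2

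Let $\gamma=\delta/4$ and $\Lambda_\delta=\log(e\kappa T/\delta)$. For a large universal constant $C_1$, set

$$\lambda=\max\Big\{C_1\Lambda_\delta^2\,\varepsilon^2,\ \frac{\delta^3}{8\kappa\Lambda_\delta^3T}\Big\}.$$

The second term is at most $\gamma/2$. So if $\lambda>\gamma/2$, then $C_1\Lambda_\delta^2\varepsilon^2>\delta/8$, and the theorem follows from (1).

Now assume $\lambda\le\gamma/2$. The second term ensures $\log(1/\lambda)=O(\Lambda_\delta)$. Apply Lemma 4.2 with $N=\min\{W(\mathcal M),e^{3\kappa T}\}$. Its denominator satisfies $512\,Z\log(16/\lambda)\le C_1\Lambda_\delta^2$ when $C_1$ is large enough. The packing it produces therefore has radius at least $\varepsilon$, and

$$\log\mathsf N(\varepsilon)\ge\min\{w,\ 3\kappa T\}.$$

If $w\ge3\kappa T$, the theorem again follows from (1). Otherwise $w\le\log\mathsf N(\varepsilon)$ and $D=O(\Lambda_\delta/\delta)$. Lemma 4.4 gives

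$$R(n)\le(1+\delta)\log\mathsf N(\varepsilon)+O\big(\kappa\delta^{-3}\Lambda_\delta^3\cdot\lambda n\big)+1.$$

By the choice of $\lambda$, the middle term is $O(\kappa\delta^{-3}\Lambda_\delta^5\,n\varepsilon^2+1)$. ∎

### A.2 Proof of Proposition 3.4

We use the notation of Appendix B, and run the oracle defined there with $\phi$ replaced by the identity. The distribution $Q_{\mathcal U,\mathcal C,\pi}$ then no longer depends on $\mathcal C$, so

$$\widehat M^t=\mathbb E_{\mathcal U\sim\alpha^t}\,\mathbb E_{M'\sim\nu_{\mathcal U}}\big[\widetilde M'\big].$$

Since $d_\pi^2\le2$ and $\omega_0\ge1/2$, Lemma 4.3(3) at scale $0$ gives

$$\mathbb E_{M'\sim\nu_{\mathcal U_t}}\,d^2_{\pi^t}(M^\star,M')\le X_t+4\psi_{t,0}\le X_t+8\bar\psi_t.$$

By (6), the KL error of this oracle is at most $O(\kappa)$ times the bound in Lemma 4.4.

Now output the same mixture with $M'$ in place of $\widetilde M'$. This lies in $\mathrm{co}(\mathcal M)$. By Assumption 1.2 and convexity, it is within squared Hellinger distance $1/T$ of $\widehat M^t$ at every action. Its cumulative squared Hellinger error is therefore at most twice the KL error plus $2$.

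Repeat Appendix A.1 with $\delta=1$, using a fixed member of $\mathcal M$ as the estimate in the two cases that invoked (1). For every $\varepsilon>0$, this gives an oracle with error

$$O(\kappa)\cdot\big(\log\mathsf N(\varepsilon)+\kappa\Lambda^5T\varepsilon^2+1\big).$$

Take $\varepsilon^2=(2R(T)+1)/T$. Proposition 3.3 then gives $\log\mathsf N(\varepsilon)\le2R(T)+2\log2$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.4

**Scales.** Define

$$\tau_{\max}=\Big\lfloor\frac{\gamma}{2\lambda}\Big\rfloor,\qquad\tau_0=\min\Big\{\Big\lceil\frac{36\kappa D^2}{\gamma}\Big\rceil,\ \tau_{\max}\Big\},\qquad\tau_j=2^j\tau_0.$$

Let $J$ be the largest index with $\tau_J\le\tau_{\max}$. Then $\tau_J\ge\gamma/(8\lambda)$ and $J+1=O(\log(e/\lambda))$. Put $b_j=D^2/\tau_j$.

Let $\omega$ be the distribution on $\{0,\dots,J\}$ with $\omega_j\propto2^{-j}$. Then $2^{-j-1}\le\omega_j\le2^{-j}$, so $\sum_j\omega_j\tau_j\le(J+1)\tau_0$.

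**Transitions and predictions.** For each triple $(\mathcal U,\pi,j)$, fix the partition from Lemma 4.3 with $\tau=\tau_j$. By part 2 of that lemma, there is a distribution $P_{\mathcal U,\pi,j}$ on its cells with

$$P_{\mathcal U,\pi,j}(\mathcal C)\ge\exp\big(-(1+\gamma)^2\psi(\mathcal C)\big).$$

Fix a representative $M_{\mathcal C}$ of each cell $\mathcal C$. For $M'\in\mathcal U$, define

$$\phi(M')=\begin{cases}M'&\text{if }d_\pi(M',M_{\mathcal C})\le2\sqrt{b_0},\\ M_{\mathcal C}&\text{otherwise.}\end{cases}$$

Let $Q_{\mathcal U,\mathcal C,\pi}$ be the average, over $M'\sim\nu_{\mathcal U}$, of the smoothed version of $\phi(M')$ at action $\pi$.

Every $M\in\mathcal C$ has $d_\pi(M,M_{\mathcal C})\le\sqrt{b_0}$. In both cases of the definition of $\phi$, the triangle inequality gives

$$d_\pi^2(M,\phi(M'))\le\min\{d_\pi^2(M,M'),\ 9b_0\}.$$

**The oracle.** All distributions below are mixtures of finitely many fixed ones, and we identify them with densities under a common dominating measure.

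The oracle maintains a distribution $\alpha^t$ on nonempty subsets of $\mathcal M$, starting from the point mass at $\mathcal M$. In round $t$ it forms

$$\widehat Q^t_{j,\pi}=\sum_{\mathcal U,\mathcal C}\alpha^t(\mathcal U)\,P_{\mathcal U,\pi,j}(\mathcal C)\,Q_{\mathcal U,\mathcal C,\pi}$$

and outputs $\widehat M^t(\pi)=\sum_j\omega_j\widehat Q^t_{j,\pi}$. After seeing $(\pi^t,o^t)$, it draws $j_t\sim\omega$ independently and updates

$$\alpha^{t+1}(\mathcal C)=\frac{\sum_{\mathcal U}\alpha^t(\mathcal U)\,P_{\mathcal U,\pi^t,j_t}(\mathcal C)\,Q_{\mathcal U,\mathcal C,\pi^t}(o^t)}{\widehat Q^t_{j_t,\pi^t}(o^t)}.$$

**The cells of the true model.** Set $\mathcal U_1=\mathcal M$, and let $\mathcal U_{t+1}$ be the cell containing $M^\star$ in the partition for $(\mathcal U_t,\pi^t,j_t)$.

For each $j$, let $\psi_{t,j}$ be the value of $\psi$ on the cell containing $M^\star$ in the partition for $(\mathcal U_t,\pi^t,j)$. Put $\bar\psi_t=\sum_j\omega_j\psi_{t,j}$. We have

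$$\psi_{t,j_t}=\lambda\tau_{j_t}+\log\frac{W(\mathcal U_t)}{W(\mathcal U_{t+1})}.$$

The logarithms telescope and $W\ge1$, so

$$\mathbb E\sum_{t=1}^n\bar\psi_t=\mathbb E\sum_{t=1}^n\psi_{t,j_t}\le w+\lambda n(J+1)\tau_0.\tag{6}$$

**Prediction error along these cells.** Let $Q^t=Q_{\mathcal U_t,\mathcal U_{t+1},\pi^t}$ and

$$X_t=\mathbb E_{M'\sim\nu_{\mathcal U_t}}\min\{d^2_{\pi^t}(M^\star,M'),\ 9b_0\}.$$

Assumption 1.2 and convexity give $D_{\mathsf{KL}}(M^\star(\pi^t)\|Q^t)\le\kappa X_t+1/T$.

For every $x\ge0$,

$$\min\{x,9b_0\}\le b_J+9\sum_{j=0}^Jb_j\,\mathbb I\{x\ge b_j\}.$$

By Lemma 4.3(3) and the inequality $b_j\le2b_0\omega_j$, this gives $X_t\le b_J+36b_0\bar\psi_t$. There are two cases.

- If $\tau_0=\lceil36\kappa D^2/\gamma\rceil$, then $36\kappa b_0\le\gamma$.
- Otherwise $\tau_0=\tau_{\max}$, so $J=0$ and $X_t\le9b_J$.

In either case $\kappa X_t\le9\kappa b_J+\gamma\bar\psi_t$. Since $b_J\le8D^2\lambda/\gamma$,

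$$D_{\mathsf{KL}}(M^\star(\pi^t)\,\|\,Q^t)\le\gamma\bar\psi_t+72\kappa\gamma^{-1}D^2\lambda+1/T.\tag{7}$$

In particular, $Q^t(o^t)>0$ almost surely, so by induction $\alpha^t(\mathcal U_t)>0$ and the update is well defined.

**Concluding.** Keeping only the term $\mathcal U=\mathcal U_t$ in the update gives

$$\alpha^{t+1}(\mathcal U_{t+1})\ge\alpha^t(\mathcal U_t)\cdot e^{-(1+\gamma)^2\psi_{t,j_t}}\cdot\frac{Q^t(o^t)}{\widehat Q^t_{j_t,\pi^t}(o^t)}.$$

Since $\alpha^1(\mathcal U_1)=1$ and $\alpha^{n+1}\le1$,

$$\sum_{t=1}^n\log\frac{M^\star(o^t\mid\pi^t)}{\widehat Q^t_{j_t,\pi^t}(o^t)}\le(1+\gamma)^2\sum_{t=1}^n\psi_{t,j_t}+\sum_{t=1}^n\log\frac{M^\star(o^t\mid\pi^t)}{Q^t(o^t)}.$$

Take expectations. The index $j_t$ is independent of the past and of $(\pi^t,o^t)$. By convexity, the expected left side is therefore at least the oracle's KL error. Using (7) and $(1+\gamma)^2+\gamma\le1+4\gamma$, we obtain

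$$\mathbb E\sum_{t=1}^nD_{\mathsf{KL}}\big(M^\star(\pi^t)\,\|\,\widehat M^t(\pi^t)\big)\le(1+4\gamma)\,\mathbb E\sum_{t=1}^n\bar\psi_t+72\kappa\gamma^{-1}D^2\lambda n+1.$$

The lemma follows from (6) and $\tau_0\le37\kappa D^2/\gamma$. ∎
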